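# Sharp Violation Rates for Norm-Bounded ReLU Lyapunov Certificates via Kink Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Lyapunov certificate is checked at finitely many states, so its guarantee depends on the volume of the set where the decrease condition still fails. In their analysis of Lyapunov-guided diffusion control, Cheng, Tang and Yang state that this volume is $\tilde O(1/m)$ after $m$ samples, for bias-free ReLU networks of any width with bounded spectral and $(2,1)$-norms. We show that this rate fails from three layers on, and we determine the correct exponent for the same class. Fix a margin, a depth $N$ and a state dimension $n=d+2\ge5$. For bounded dynamics and a bounded sampling density, with high probability every network that passes the samples has violation volume at most $m^{-\theta_N+o(1)}$, where

$$\theta_2=1,\qquad \theta_3=\frac{2d+3}{4d+3},\qquad \theta_N=\frac{4d^2+6d+15}{8d^2+12d+15}\quad(N\ge4).$$

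For one fixed smooth stable system, some passing network attains this exponent. Thus the worst-case rate deteriorates at the third and fourth layers and at no later one.

## 1 Introduction

Learning-based control often replaces a proof of stability by a neural certificate tested on sampled states. Two questions follow. How large is the region where the certificate fails, and what can a trajectory do there? Almost Lyapunov theory [2] addresses the second question once the region has small volume. This paper addresses the first.

**Size-Based Bounds.** For smooth families with $k$ parameters, Boffi et al. [3] bound the violation probability by $\tilde O(k/m)$. For derivatives of ReLU networks, nearly optimal VC-dimension bounds are known [4]. Both bounds grow with the size of the model.

**Norm-Based Bounds.** Generalization of a network's *values* can be controlled through the spectral and $(2,1)$-norms of its layers [5]. Cheng, Tang and Yang [1, Appendix C.1] transfer this estimate to the Lie derivative. They conclude that the violation volume is $\tilde O(1/m)$ at any width, apart from a policy-sampling term. This supplies the small-volume hypothesis of their stability theorem.

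**Contribution.** We determine how far a width-free guarantee of this kind can go. In dimension $n\ge3$ and with at least three layers, we construct positive definite networks of bounded norm that pass every sample and violate the decrease condition on a volume polynomially larger than $1/m$. We prove upper bounds with the same exponents when $N\le3$ or $n\ge5$. Table 1 compares the results.

**Related Work.** The closest statistical precedent is noiseless classification, where decision boundaries of entropy $\varepsilon^{-1/\alpha}$ give the rate $m^{-\alpha/(1+\alpha)}$. Petersen and Voigtlaender [6] develop this for Barron boundaries, and we use the same balance. Here the boundaries are implicit zero sets of hidden neurons, and their entropy has to be found.

Sharp entropy bounds for shallow networks are due to Siegel and Xu [7]. Grouping objects so that few hyperplanes separate a group comes from geometric discrepancy, as used for zonoids and shallow networks in [8, 9]. Our first layer discretizes the Radon representation used in [10]. Recent work on deep norm-constrained classes [11, 12] studies function values. We know of no earlier published sharp rate for the Lie derivative in the class of [1].

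*Table 1: Violation bounds at a fixed margin.*

| Source | Class | Width-free | Rate |
|---|---|---|---|
| [3] | smooth, $k$ parameters | no | $\tilde O(k/m)$ |
| [1], as stated | bias-free ReLU, bounded norms | yes | $\tilde O(1/m)$ |
| Theorem 3.1, $n\ge5$ | the class of [1] | yes | $m^{-\theta_N+o(1)}$, sharp |

## 2 Preliminary

Consider $\dot x=f(x,u)$ on $Q=[-1,1]^n$, with inputs in a compact set $\mathcal U$. We assume that $f$ is bounded on $Q\times\mathcal U$, Borel in $x$ and continuous in $u$. A fixed policy is covered by absorbing it into $f$. Write $\sigma(t)=\max(t,0)$, and let $\|W\|_{2,1}$ be the sum of the Euclidean norms of the rows of $W$.

**Definition 2.1 (Certificate class).** $\mathcal V_N(B)$ consists of the scalar networks
$$V(x)=W_N\,\sigma(W_{N-1}\cdots\sigma(W_1x)),\qquad \|W_l\|_{2,1}\le B,$$
of arbitrary finite widths. For $\lambda>0$, the dissipation residual is
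$$D_V(x)=\min_{u\in\mathcal U}V'(x;f(x,u))+\lambda V(x),$$
where $V'(x;v)$ is the one-sided directional derivative.

**Remark 2.2.** Since $\|W\|_2\le\|W\|_{2,1}$, both norms used in [1] are bounded on this class. Wherever $V$ is differentiable, $V'(x;f)$ is the Lie derivative $\mathcal L_fV$.

**Problem Definition.** Draw $x_1,\dots,x_m$ independently from a distribution $P$ on $Q$. A network *passes with margin $\eta>0$* if $D_V(x_i)\le-\eta$ for every $i$. We seek the largest value of $P(D_V>0)$ over passing networks. We read the theorem of [1] as a bound on this quantity, which is what its uniform convergence argument addresses.

**Challenges in Rademacher-Based Methods.** The proof in [1] bounds the Rademacher complexity of $\mathcal L_fV$ by that of $V$. This step fails at three layers. Let $V=\sigma(x_1+g)$, where $g$ is a two-layer network that does not depend on the coordinate $x_1$. At points with $x_1=0$ and $g\ne0$, we have $\partial_1V=\mathbb 1\{g>0\}$. An arbitrarily small $g$ can take any prescribed signs at finitely many distinct points $(0,y,1)$. So for $n\ge3$ the derivatives shatter arbitrarily large sets at bounded norm, and any rate must use the sampling density. This leaves the question:

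> *How small a violation volume do bounded norms and $m$ samples actually guarantee?*

## 3 Method

The gradient of a ReLU network jumps across *kinks*, the zero sets of its neurons. We proceed in three parts. (a) We hide a displaced kink between the samples. (b) We count the positions that a significant kink can take. (c) We state the matching bounds. Throughout, $d=n-2$: one dimension is removed by homogeneity, and one by restriction to a kink.

### 3.1 Hiding a Kink Between Samples

Starting from a valid certificate $V_0$, set
$$V=V_0+\sigma(x_1+g)-\sigma(x_1),\tag{1}$$
where $g$ has $N-1$ layers and does not depend on $x_1$. The perturbation raises $\partial_1V$ by one on the sliver $-g\le x_1<0$, however small $g$ is.

Suppose that $g$ can choose its sign separately on $k$ cells at amplitude $k^{-\alpha}$. A slab of that thickness contains about $mk^{-\alpha}$ samples. When this is a small fraction of $k$, the sliver can avoid them all and still have volume about $m^{-\alpha/(1+\alpha)}$. We achieve
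$$\alpha_3=1+\frac3{2d},\qquad \alpha_N=1+\frac{15}{2d(2d+3)}\quad(N\ge4).\tag{2}$$
The gain at $N=4$ comes from storing many coarse patterns on one shared first layer and recombining them with Hadamard signs.

### 3.2 Counting Kinks

Up to an error below the margin, the gradient of a network in $\mathcal V_N(B)$ is determined by a bounded number of sign tests. Each test has a nearly flat zero set. To locate that set more precisely, it is enough to approximate the tested function near its previous location. The relevant entropy is therefore that of $(N-1)$-layer networks on a $d$-dimensional surface. We compute it using a partition into about $R^d$ pieces on which neurons are, in an averaged sense, linear up to error $R^{-5/2+o(1)}$.

### 3.3 Theoretical Results

Put $\theta_2=1$ and $\theta_N=\alpha_N/(1+\alpha_N)$ for $N\ge3$.

**Theorem 3.1 (Sharp Violation Rate).** Fix $n\ge3$, $N\ge2$, $\lambda>0$ and $\zeta>0$.

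**(A)** Let $P$ be uniform on $\mathcal X=\{1/2\le\|x\|_\infty\le1\}$. There are a constant $B=B(n,N)$ and a smooth exponentially stable system $\dot x=f(x)$, both independent of $m$, with the following property. With probability tending to one as $m\to\infty$, some $V\in\mathcal V_N(B)$ with $V(x)\ge|x|/2$ passes with margin $1/4$ and has
$$P(D_V>0)\ge m^{-\theta_N-\zeta}.$$

**(B)** Suppose that $N\le3$ or $n\ge5$. For all $B,\eta>0$, every $f$ as in Section 2 and every $P$ with bounded density, there is a constant $C$ with the following property. For all $m$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $V\in\mathcal V_N(B)$ that passes with margin $\eta$ has
$$P(D_V>-\eta/2)\le Cm^{-\theta_N+\zeta}+\frac{\log(1/\delta)}m.$$

**Connection to Almost Lyapunov Theory.** In (A) the dynamics do not depend on the input, so the policy-sampling term of [1] vanishes and the bound stated there is $\tilde O(1/m)$. Since $\theta_N<1$ for $N\ge3$, that bound is false. In the range of (B), guaranteeing violation volume $\epsilon$ takes $\epsilon^{-1/\theta_N+o(1)}$ samples in the worst case. The shell $\mathcal X$ omits a neighbourhood of the equilibrium, where this system cannot meet a fixed margin. The proofs are in Appendix C.

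## 4 Exponents in the Benchmark Dimensions

Table 2 evaluates the exponents in the state dimensions $n\ge5$ used in [1]. These are values of the formulas, and no experiments were run. Both rows tend to $1/2$ as $n\to\infty$.

*Table 2: The exponent $\theta_N$. The value stated in [1] is $1$.*

| $n$ | 5 | 6 | 7 | 9 | 16 |
|---|---|---|---|---|---|
| $N=3$ | 0.600 | 0.579 | 0.565 | 0.548 | 0.525 |
| $N\ge4$ | 0.561 | 0.539 | 0.527 | 0.515 | 0.504 |

## 5 Conclusion

For bias-free ReLU certificates with a fixed margin and a bounded sampling density, bounded layer norms do control the violation volume at any width. For $n\ge5$ we found the optimal exponent at every depth. The result concerns the worst passing network and does not say which network training will select. The constants depend on the dimension, depth and margin. For $n\in\{3,4\}$ and $N\ge4$ we prove only the lower bound.

## A Notation

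| Notation | Meaning |
|---|---|
| $\mathcal V_L$ | $\mathcal V_L(1)$ |
| $\Vert g\Vert_S$, $\operatorname{osc}_Sg$ | sup norm and oscillation (max minus min) on $S$ |
| $H(\mathcal S,\rho)$ | log of the covering number of $\mathcal S$ at radius $\rho$ in $\Vert\cdot\Vert_S$ |
| $c,C$ | positive constants depending only on fixed parameters |
| $\lesssim$ | inequality up to a constant times a fixed power of $\log R$ (C.1) or $\log(1/\varepsilon)$ (C.2) |

## B Preliminaries

A network whose layer norms have product at most $t$ lies in $t\mathcal V_L$. Placing networks in parallel and using $g=\sigma(g)-\sigma(-g)$ gives
$$\sigma(\mathcal V_L)\subset\mathcal V_{L+1},\qquad \mathcal V_L+\mathcal V_L\subset2^L\mathcal V_L,\qquad \mathcal V_L\subset4\mathcal V_{L+1}.\tag{3}$$

For $2/3\le\kappa<1$, define $\mathcal T_1^\kappa=\mathcal V_1$ and
$$\mathcal T_{L+1}^\kappa=\Big\{\sum_jc_j\sigma(g_j):\ g_j\in\mathcal T_L^\kappa,\ \sum_j|c_j|^\kappa\le1\Big\},$$
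where the sums are finite. These functions are $1$-Lipschitz, and $s\mathcal T^\kappa_L+t\mathcal T^\kappa_L\subset(s^\kappa+t^\kappa)^{1/\kappa}\mathcal T^\kappa_L$.

Each $g\in\mathcal V_{L+1}$ has the form $\sum_jw_jr_j\sigma(g_j)$, with $g_j\in\mathcal V_L$, $|w|\le1$, $r_j\ge0$ and $\sum r_j\le1$. Hölder's inequality and sorting give
$$g=\sum_jc_j\sigma(g_j),\qquad\sum_j|c_j|^{2/3}\le1,\qquad|c_j|\le j^{-3/2}.\tag{4}$$
In particular, $\mathcal V_L\subset\mathcal T_L^\kappa$.

**Lemma B.1 (Weighted Cuttings [13, 14]).** Given finitely many weighted hyperplanes in $\mathbb R^d$ and $J\ge1$, one can cover $\mathbb R^d$ by $C_dJ^d$ closed, possibly unbounded simplices such that the hyperplanes meeting the interior of any one simplex carry at most $1/J$ of the total weight.

A class *shatters* $x_1,\dots,x_r$ *at scale* $\rho$ if there are levels $b_i$ such that, for every $\tau\in\{\pm1\}^r$, some member $v$ satisfies $\tau_i(v(x_i)-b_i)\ge\rho$ for all $i$.

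**Lemma B.2 (Shattering and Covering [15]).** If a class $\mathcal S$ is bounded by $b$ on a finite set $S$ and shatters at most $r$ of its points at scale $\rho/4$, then $H(\mathcal S,\rho)\le C(1+r)\log^2(2+b|S|/\rho)$.

## C Theoretical Guarantees

The argument has three parts:

- Appendix C.1 constructs the networks of Theorem 3.1(A).
- Appendix C.2 bounds the entropy of networks on nearly flat kinks.
- Appendix C.3 deduces Theorem 3.1(B).

### C.1 Lower Bound

**Lemma C.1 (Avoiding Marked Cells).** Let $N\in\{3,4\}$ and $d\ge1$. There are $c_0,C>0$ such that the following holds for every large power of two $R$, with $A=R^{-d\alpha_N}\log^{-C}R$. Divide $[0,1]^d$ into $R^d$ equal cubes and mark at most $c_0R^d$ of them. Then some $g\in\frac12\mathcal V_{N-1}$ on $\mathbb R^{d+1}$ satisfies:

- $g(y,1)\le A$ on $[0,1]^d$;
- $g(y,1)\le0$ on the marked cells;
- $g(y,1)\ge A/2$ on a subset of $[0,1]^d$ of measure at least $c_0$.

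*Proof.* For $N=3$, put $R_0=R$. For $N=4$, let $R_0$ be the largest power of two with $R_0^{d+3/2}\le R^{5/2}$. Put $K=(R/R_0)^d$. Index a fine cell by $(i,k)$, where $i$ is its coarse cell of side $1/R_0$ and $k$ is one of $K$ positions within that cell. Let $z_i/R_0$ be the centre of coarse cell $i$.

**Step 1.** A shared first layer.

Choose a smooth radial function $0\le\psi\le1$ that equals $1$ for $|z|\le1/4$ and vanishes for $|z|\ge1/2$. Fourier inversion in polar coordinates gives $\psi(z)=\mathbb E_\omega\varphi(\omega\cdot z)$, where $\omega$ is uniform on the sphere and $\hat\varphi(\xi)=c|\xi|^{d-1}\hat\psi(\xi e_1)$. Since $\varphi,\varphi'\in L^2$, we have $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}\varphi^2<\infty$.

Let $I_o$ denote piecewise linear interpolation at the nodes $o+\Delta\mathbb Z$, with $o$ uniform on $[0,\Delta)$. Define a random vector $Y(y)$ by
$$Y_i(y)=\big(I_o[\varphi(\cdot-\omega\cdot z_i)]\big)(R_0\,\omega\cdot y).$$
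Averaging $I_o$ over $o$ is convolution with a tent function. Hence $\mathbb EY_i(y)=\tilde\psi(R_0y-z_i)$, where $\tilde\psi$ has Fourier transform $\hat\psi(\xi)\operatorname{sinc}^2(\Delta|\xi|/2)$. As $\Delta\to0$, $\tilde\psi\to\psi$ in the Schwartz space. Fix $\Delta<1$ so that $\sum_{j\in\mathbb Z^d}|\tilde\psi-\psi|(z-j)\le1/8$ for all $z$.

A slab of unit width contains at most $CR_0^{d-1}$ of the points $z_i$, so $|Y(y)|^2\le CR_0^{d-1}$. Let $\bar Y$ be the average of $M_0=\lceil R_0^{d-1}\log^4R\rceil$ independent copies of $Y$. For each $y$, the bounded differences inequality gives $|\bar Y-\mathbb EY|\le1/(2\log R)$, except with probability $e^{-c\log^2R}$. The Lipschitz constants in $y$ are polynomial in $R$. A union bound over a net therefore yields a realization with
$$|\bar Y(y)-\mathbb EY(y)|\le1/\log R\qquad\text{on }[0,1]^d.$$

Fix this realization and define the linear map $Tv(y)=v\cdot\bar Y(y)$. On the cube, every $Tv$ is a combination of the same $M\le CM_0R_0$ neurons $\sigma(\omega\cdot y-b)$, with $|b|\le C$.

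**Step 2.** Random signs.

Let $\tau_{i,k}$ be zero on marked cells and an independent random sign on the others. Write $\tau_k=(\tau_{i,k})_i$. Let $(h_{jk})$ be the $d$-th tensor power of a Hadamard matrix of order $R/R_0$, and put $\hat\tau_j=K^{-1/2}\sum_kh_{jk}\tau_k$.

Each of the $2K$ vectors $\tau_k,\hat\tau_j$ has independent, centred, $1$-subgaussian coordinates. The subgaussian tail bound and a union bound give a choice of signs such that, on the cube,
$$\Big|T\tau_k(y)-\sum_i\tau_{i,k}\psi(R_0y-z_i)\Big|\le\frac14,\qquad|T\hat\tau_j(y)|\le\Lambda:=C\log R.\tag{5}$$
We can also require that, for these vectors $v$, all relevant nodal values $\sum_iv_i\varphi(t-\omega\cdot z_i)$ are at most $CR_0^{(d-1)/2}\log R$ in absolute value.

The coefficient of each neuron in $Tv$ is then $\lesssim R_0^{(d+1)/2}/M_0$. Divide the first-layer rows by $M$, so that this layer has bounded $(2,1)$-norm. Each of the $2K$ functions is now read from it by a vector of Euclidean norm
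$$\lesssim M^{3/2}R_0^{(d+1)/2}/M_0\lesssim R_0^{d+3/2}.\tag{6}$$

For $N=3$, take $g(y,1)=A(T\tau_1(y)-1/4)$. Since $d\alpha_3=d+3/2$, (6) gives $g\in\frac12\mathcal V_2$ when the power of the logarithm in $A$ is large enough.

**Step 3.** Recombination for $N=4$.

The *wide core* and *narrow core* of a fine cell are the concentric cubes with $3/4$ and $1/2$ of its side length. Add the $O(R)$ neurons $\sigma(y_l-b)/R$, where $b\in(8R)^{-1}\mathbb Z$ and $|b|\le2$. The first layer still has bounded norm. Any bounded piecewise linear function of one coordinate with these knots is read from it with norm $O(R^{5/2})$.

Each $h_{jk}$ is a product of $d$ signs, one for each coordinate of $k$. So a sum $S_j$ of $d$ such one-variable functions equals the sum of these signs on every wide core in position $k$. The product of the signs is determined by their sum. Hence, on those cores,
$$h_{jk}=\sum_b\beta_b\mathbb 1\{S_j>b\},\qquad b\in\{-d-1,-d+1,\dots,d-1\},$$
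with fixed coefficients $|\beta_b|\le2$, and $|S_j-b|\ge1$. Define
$$G=K^{-1/2}\sum_{j,b}\beta_b\Big[\sigma\big(\Lambda(S_j-b)+T\hat\tau_j\big)-\sigma\big(\Lambda(S_j-b)\big)\Big].$$
By (5), on wide cores in position $k$ we have $G=K^{-1/2}\sum_jh_{jk}T\hat\tau_j=T\tau_k$. On the whole cube, $|G|\le\Gamma:=2(d+1)\Lambda\sqrt K$.

Let $F\ge0$ be a sum of $d$ bounded one-variable functions as above that vanishes on narrow cores and is at least $1$ outside wide cores. Take $g(y,1)=A(G-1/4-\Gamma F)$.

In $g/A$, the second layer has $O(K)$ rows of norm $\lesssim R^{5/2}$, together with two rows computing $KF$ and the constant $K$. The output row has norm $\lesssim1$. The product of the layer norms is therefore $\lesssim KR^{5/2}\le CR^{d\alpha_4}$, so $g\in\frac12\mathcal V_3$ for the stated $A$.

**Step 4.** Verification.

In both cases (5) gives the two upper bounds on $g$. Consider the points where some $\psi(R_0y-z_i)$ equals $1$, restricted to narrow cores if $N=4$. They have measure at least $3c_0$ for some $c_0=c_0(d)>0$, since either $R_0=R$ or $R/R_0\to\infty$. Removing the marked cells leaves measure at least $2c_0$. After replacing $\tau$ by $-\tau$ if necessary, at least half of this set has sign $+1$. There $g\ge A/2$. ∎

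*Proof of Theorem 3.1(A).* Write $x=(x_1,x',x_n)$ and $y=x'/x_n$. Choose a smooth cutoff $0\le\chi\le1$ supported in
$$\{|x_1|<1/2,\quad1/2<x_n<1,\quad y\in(0,1)^d\}.$$
Require $\chi=1$ when $|x_1|\le1/4$, $x_n\in[0.6,0.9]$ and $y$ lies in a fixed subcube of measure $1-c_0/2$. Set
$$f(x)=-(\lambda+1)x+4n\chi(x)e_1,\qquad V_0(x)=|x_1+x_n|+|x_1-x_n|+\|x'\|_1.$$

For a positively homogeneous network $V$, Euler's identity gives
$$D_V(x)=-V(x)+4n\chi(x)V'(x;e_1).$$
We have $V_0\ge|x|$, and $\partial_1V_0=0$ on the support of $\chi$. Thus $D_{V_0}=-V_0$ everywhere, and the system is exponentially stable.

Define $V$ by (1), with $g(x',x_n)\in\frac12\mathcal V_{\min(N,4)-1}$. By (3), $V\in\mathcal V_N(B)$ for some $B=B(n,N)$. Also $V\ge|x|/2$ everywhere, and $V\le2n$ on $\mathcal X$. Consequently, on $\mathcal X$:

- $D_V\le-1/4$, unless $\chi>0$ and $-g\le x_1<0$;
- $D_V\ge2n$ if $\chi=1$ and $-g\le x_1<0$.

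For $N\ge3$, let $R$ be the least sufficiently large power of two with $R^d\ge C'mA$, where $C'$ is a large constant. Then $A=m^{-\theta_N}$ up to logarithmic factors. The slab $\{\chi>0,\ -A\le x_1<0\}$ has probability $O(A)$. By Chernoff's bound, with probability tending to one it contains at most $c_0R^d$ samples.

Mark the cells containing the $y$-coordinates of these samples and apply Lemma C.1. Since $g(x',x_n)=x_ng(y,1)$, the network $V$ passes with margin $1/4$, and $P(D_V>0)\ge cA$.

For $N=2$, take $g=Ax_n$ with $A=m^{-1-\zeta/2}$. The slab is then empty with probability tending to one, and again $P(D_V>0)\ge cA$. ∎

### C.2 Entropy on Kink Surfaces

Given $\kappa$ and $0<\mu\le1/(8\sqrt n)$, a *sheet* is a set
$$\{x\in\Pi\cap2Q:\ \ell(x)+b(x)=\text{const}\}.$$
Here $\Pi$ is a hyperplane $x_i=\pm1$, $\ell$ is linear with gradient along $\Pi$ of length at least $1/(4\sqrt n)$, and $b\in\mu\mathcal T_l^\kappa$ for some $l\le N$. All constants below are uniform over sheets. Fix $a\in(0,1)$ and put
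$$\gamma_r=r^{-5a/(2d)}.$$

**Lemma C.2 (Partition).** There are $\kappa\in(2/3,1)$, $\mu>0$ and $C$ with the following property. Let $S$ be a finite subset of a sheet, $\pi$ a finitely supported probability measure on $\mathcal V_L$ with $L\le N$, and $M\ge1$. Then $S$ splits into at most $M$ parts $S'$, each satisfying
$$\operatorname{diam}S'\le CM^{-a/d},\qquad\mathbb E_{g\sim\pi}\inf_{A\text{ linear}}\|\sigma(g)-A\|_{S'}^{2/3}\le C\gamma_M^{2/3}.$$

*Proof.* **Step 1.** A potential.

Let $o_S(g)=\operatorname{osc}_Sg$ if $g$ takes both strictly positive and strictly negative values on $S$, and let $o_S(g)=0$ otherwise. For a fixed tree representation, put $e_S(g)=0$ at depth one, and
$$e_S\Big(\sum_jc_j\sigma(g_j)\Big)^\kappa=\sum_j|c_j|^\kappa\big(o_S(g_j)^\kappa+e_S(g_j)^\kappa\big).$$
On $S$, each $\sigma(g_j)$ equals $0$, equals $g_j$, or is bounded by $o_S(g_j)$. By induction, each $g\in\mathcal T_l^\kappa$ is within $e_S(g)$ on $S$ of a linear function $A_g$ with $|\nabla A_g|\le1$.

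Give each $g\in\operatorname{supp}\pi$ the weight $\pi(g)$, and give $b/\mu$ the weight $1$. Unfold their trees, giving each child the weight of its parent times $|c_j|^\kappa$. The weights $w_g$ at each depth total at most $2$. Define
$$Z_l(S)=\sum_{g\text{ of depth }l}w_g\,o_S(g)^\kappa,\qquad Z=\sum_lZ_l,\qquad\Phi=\sum_lJ^{-5l}Z_l,$$
where $J$ is a large integer. Then
$$\sum_{g\text{ of depth }l}w_g\,e_S(g)^\kappa\le\sum_{l'<l}Z_{l'},\qquad\mathbb E_\pi\inf_A\|\sigma(g)-A\|_S^\kappa\le Z.\tag{7}$$

On $S$, the function $b$ is within $\mu Z^{1/\kappa}$ of a linear function with gradient at most $\mu$. Hence $S$ lies within
$$\varepsilon_0=8\sqrt n\,\mu Z^{1/\kappa}$$
of a $d$-dimensional affine subspace. Let $\bar x$ be the projection of $x$ onto it. Each $g$ in the family satisfies $|g(x)-A_g(\bar x)|\le\varepsilon_g:=e_S(g)+\varepsilon_0$ on $S$.

**Step 2.** One refinement.

Call $g$ *steep* if $o_S(g)>J^3\varepsilon_g$. For each steep $g$ of depth $l$, take the two hyperplanes $A_g=\pm J^{-3}o_S(g)$ in the subspace. Give each the weight $J^{-5l}w_go_S(g)^\kappa$.

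A simplex of maximal volume with vertices in $\bar S$ gives affine coordinates on the affine hull of $\bar S$. In these coordinates $\bar S$ lies in $[-1,1]^{d'}$, for some $d'\le d$, and contains $0$ and the coordinate vectors. Extend the coordinate functions affinely to the subspace. Add their level hyperplanes at the multiples of $1/J$ in $[-1,1]$. Weight them equally, with the same total weight as the previous hyperplanes, or total weight $1$ if there were none.

Lemma B.1 splits $S$ into at most $CJ^d$ parts $S'$. Each simplex is crossed by at most $6d$ grid hyperplanes. So every affine function $A$ satisfies
$$\operatorname{osc}_{\bar S'}A\le(C/J)\operatorname{osc}_{\bar S}A.\tag{8}$$

Fix a part $S'$ and a function $g$ with $o_{S'}(g)>0$. There are three cases.

- If $g$ is not steep, then $o_{S'}(g)\le J^3\varepsilon_g$.
- If $g$ is steep and neither of its hyperplanes crosses the simplex, the sign change forces $|A_g|\le J^{-3}o_S(g)$ on $\bar S'$. Thus $o_{S'}(g)\le4J^{-3}o_S(g)$.
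- Otherwise (8) gives $o_{S'}(g)\le(C/J)o_S(g)$. The functions in this case contribute at most $4\Phi(S)/J$ to $\Phi(S)$.

Summing these bounds and using (7), we obtain
$$\Phi(S')\le\big(CJ^{-1-\kappa}+4J^{-3\kappa}+2J^{3\kappa-5}\big)\Phi(S)+2NJ^3\varepsilon_0^\kappa.$$
Since $Z\le J^{5N}\Phi$, choosing $\mu$ small after $J$ makes the last term at most $J^{-2}\Phi(S)$. Hence, with $C_1$ independent of $J$ and $\kappa$, there are at most $C_1J^d$ parts, and
$$\Phi(S')\le C_1J^{-1-\kappa}\Phi(S),\qquad\operatorname{diam}S'\le(C_1/J)\operatorname{diam}S+2\varepsilon_0.$$

**Step 3.** Iteration.

After $t$ refinements there are at most $(C_1J^d)^t$ parts, each with $Z\le C(C_1J^{-1-\kappa})^t$. For large $J$, the quantity $\varepsilon_0$ decays at least as fast as $(C_1/2J)^t$. The diameters are therefore at most $C(C_1/J)^t$.

By (7) and Jensen's inequality, the expectation in the lemma is at most $Z^{2/(3\kappa)}$. Now $2(1+\kappa)/(3\kappa)\to5/3$ as $\kappa\downarrow2/3$. Choose $\kappa$ so that this number exceeds $5a/3$, then choose $J$ large, and then $\mu$ small. The largest $t$ with $(C_1J^d)^t\le M$ gives the result. ∎

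From now on, $\kappa$ and $\mu$ are those of Lemma C.2.

**Lemma C.3 (Convex Hulls).** Let $S$ be a finite subset of a sheet, let $0\in\mathcal S\subset\mathcal V_L$ with $L\le N$, and put
$$\mathcal W_s=\{\sigma(g)-\sigma(g'):\ g,g'\in\mathcal S,\ \|g-g'\|_S\le s\}.$$
If $\operatorname{conv}\mathcal W_s$ shatters $r\ge2n$ points of $S$ at scale $\rho$, then
$$\rho\sqrt r\le C\sum_t t\sqrt{H(\mathcal S,t)}\,\min(1,\gamma_r/t)^{1/3}.$$
The sum runs over powers of two with $c\rho\le t\le C\min(s,r^{-a/d})$.

*Proof.* The class is convex and symmetric. Half-differences of the witnesses for $\tau$ and $-\tau$ shatter the points with all levels equal to zero. By the separation theorem, their convex hull contains $[-\rho,\rho]^r$. So for each $\tau$, some member takes the exact values $\rho\tau_i$.

Choose $\tau$ uniformly. Then choose $w=\sigma(g)-\sigma(g')$ according to the convex weights of that member, so that $\mathbb E[w(x_i)\mid\tau]=\rho\tau_i$. Apply Lemma C.2 to the $r$ points, with $M=r/(2n)$ and with $\pi$ the average of the laws of $g$ and $g'$. The resulting partition does not depend on $\tau$.

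Within its parts, form $r'\ge r/(2n+2)$ disjoint groups of $n+1$ points. In group $j$, choose coefficients with $\sum\nu_ix_i=0$ and $\sum|\nu_i|=1$. The points lie in $\Pi$, so also $\sum\nu_i=0$. Put
$$v_j=\sum\nu_iw(x_i),\qquad\xi_j=\sum\nu_i\tau_i.$$
The $\xi_j$ are independent, centred and bounded by $1$, and $\mathbb E\xi_j^2\ge1/(n+1)$. Using Lemma C.2 and Markov's inequality, we get
$$\mathbb E\,\xi\cdot v\ge\frac{\rho r'}{n+1},\qquad|v_j|\le C\min(s,r^{-a/d}),\qquad\Pr(|v_j|>t)\le C\min(1,\gamma_r/t)^{2/3}.$$

Replace $g,g'$ by centres from a $t$-cover, recompute $v$, and set the entries of size at most $4t$ to zero. Call the result $v^t$. It takes at most $e^{2H(\mathcal S,t)}$ values, satisfies $\|v^t-v\|_\infty\le6t$, and is supported where $|v_j|>2t$.

Let $u$ be any random vector with at most $e^h$ possible values. Hoeffding's lemma gives $\mathbb E\max_u(\beta\,\xi\cdot u-\beta^2|u|^2/2)\le h$ for all $\beta>0$. Therefore $\mathbb E\,\xi\cdot u\le(2h\,\mathbb E|u|^2)^{1/2}$. Applied to $u=v^t-v^{2t}$, this gives
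$$\mathbb E\,\xi\cdot(v^t-v^{2t})\le Ct\sqrt{r'H(\mathcal S,t)}\,\min(1,\gamma_r/t)^{1/3}.$$
Sum over $t$, starting from the largest power of two below $\rho/(12n+12)$. The initial approximation costs at most half of $\rho r'/(n+1)$, and $v^t=0$ beyond the stated range. ∎

**Proposition C.4 (Entropy on Sheets).** Put
$$p=\frac{2d}{2d+3a},\qquad\alpha=1+\frac{5a}{2d}(1-p).$$
On any sheet, the sup-norm entropy of $\mathcal V_2$ at radius $\varepsilon$ is $\lesssim\varepsilon^{-p}$. If $d\ge3$, that of $\mathcal V_L$ is $\lesssim\varepsilon^{-1/\alpha}$ for every $L\le N$.

*Proof.* The functions are $1$-Lipschitz, so it suffices to work on an $\varepsilon$-net $S$ of the sheet with $|S|\le C\varepsilon^{-n}$. Below, $\rho\gtrsim\varepsilon$ allows any fixed logarithmic factor.

**Step 1.** Sums over a small dictionary.

Let $\mathcal S$ be either $\mathcal V_1$ or a subset of $\mathcal V_l$ of size $\varepsilon^{-O(1)}$ containing $0$. We claim that the sums (4) with $g_j\in\mathcal S$ have entropy $\lesssim\rho^{-p}$ for $\rho\gtrsim\varepsilon$.

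Put $r_0=\lceil\rho^{-p}\rceil$. Rounding the first $r_0$ terms costs entropy $\lesssim r_0$. The remainder lies in $2r_0^{-1/2}\operatorname{conv}\mathcal W_C$. If this class shatters $r\ge2n$ points at scale $\rho/8$, Lemma C.3 gives
$$\rho\sqrt{r_0r}\lesssim r^{-2a/(3d)}\gamma_r^{1/3}=r^{-3a/(2d)}.$$
Since $1/p=1+3a/(2d)$, this implies $r\lesssim r_0$. Lemma B.2 proves the claim, and with it the bound for $\mathcal V_2$.

**Step 2.** An induction that uses the shared layers.

Let $d\ge3$, so that $2/3\le p<1$ and $\alpha<3/2$. Define
$$k=\varepsilon^{-1/\alpha},\qquad\Psi(\rho)=\rho^{-1}\max(\rho,\gamma_k)^{1-p}.$$
Then $\gamma_r^{1-p}=r^{1-\alpha}$, $\Psi(\varepsilon)=k$ and $\Psi(\rho)\ge\rho^{-p}$.

For a network with layer norms at most $1$, let $E_l\subset\mathcal V_l$ be the set of linear combinations of the outputs of layer $l-1$ whose coefficient vectors have Euclidean norm at most $1$. We prove the following by induction on $l$.

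> The networks split into classes, with the logarithm of the number of classes $\lesssim k$, such that in each class the union $\mathcal S$ of the sets $E_l$ satisfies $H(\mathcal S,\rho)\lesssim\Psi(\rho)$ for $\rho\gtrsim\varepsilon$.

This holds for $l=1$, since $E_1=\mathcal V_1$. At $l=L$ and $\rho=\varepsilon$, it proves the proposition.

Assume it for $l$, and fix a class. Sort the rows of $W_l$ by decreasing norm and pad with zeros. The $j$-th output of layer $l$ is then $j^{-1}\sigma(g_j)$ with $g_j\in E_l\subset\mathcal S$. The indices $j>\varepsilon^{-4}$ contribute $O(\varepsilon^2)$ to any member of $E_{l+1}$, and we discard them.

Divide the remaining indices into dyadic blocks $K\le j<2K$, and define $s_K\ge\varepsilon$ by $\Psi(s_K)=k/K$. For $K\le k$, record for each $g_j$ a ball containing it from an $s_K$-cover of $\mathcal S$. For $K>k$ we have $s_K>1$, and we record nothing. The records have total logarithmic count $\lesssim k$, and they define the new classes.

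Fix a representative $(\tilde g_j)$ of a new class. Up to the discarded error, each member of each $E_{l+1}$ in this class is
$$\sum_j\frac{w_j}j\sigma(\tilde g_j)+\sum_K\ \sum_{K\le j<2K}\frac{w_j}j\big(\sigma(g_j)-\sigma(\tilde g_j)\big),\qquad|w|\le1.$$
Since $\sum|w_j/j|^{2/3}\lesssim1$, Step 1 bounds the entropy of the first sum by $\lesssim\rho^{-p}$. Block $K$ of the second sum lies in $K^{-1/2}\operatorname{conv}\mathcal W_{Cs_K}$.

**Step 3.** The entropy of a block.

Suppose that this last class shatters $r\ge2n$ points at scale $\rho\gtrsim\varepsilon$. Put $\gamma=\gamma_{\min(r,k)}$. The function $t\sqrt{\Psi(t)}\min(1,\gamma/t)^{1/3}$ is increasing in $t$. Lemma C.3 therefore gives
$$\rho\sqrt{Kr}\lesssim s_K\sqrt{\Psi(s_K)}\,\min(1,\gamma/s_K)^{1/3}.$$
Substituting $K=k/\Psi(s_K)$ and using $1-p\le1/3$, we obtain
$$\rho\sqrt{kr}\lesssim\max(s_K,\gamma_k)^{1-p}\min(1,\gamma/s_K)^{1/3}\le\gamma^{1-p}=\min(r,k)^{1-\alpha}.$$

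If $r\le k$, then $\rho r\lesssim k^{-1/2}r^{3/2-\alpha}\le k\varepsilon$. If $r>k$, then $r\lesssim k(\varepsilon/\rho)^2$. In both cases $r\lesssim k\varepsilon/\rho\le\Psi(\rho)$.

By Lemma B.2, each block has entropy $\lesssim\Psi(\rho)$. There are $O(\log(1/\varepsilon))$ blocks, so covering each at a logarithmically smaller radius completes the induction. ∎

### C.3 Upper Bound

A *cut of depth $l$ and size $C_0$* is a function $u=\ell+b\in C_0\mathcal V_l$, where $\ell$ is linear, $|\nabla\ell|=1$ and $b\in\mu\mathcal T_l^\kappa$.

**Lemma C.5 (Decision Tree).** For all $L$ and $\beta>0$ there is $C_0$ such that each $g\in\mathcal V_L$ has a decision tree with at most $C_0$ nodes and the following properties. Each internal node tests $u\ge0$ for a cut $u$ of depth less than $L$ and size $C_0$. On the set of points reaching a leaf, $g$ agrees with a function $\ell+b\in C_0\mathcal V_L$, where $\ell$ is linear and $b\in\beta\mathcal T_L^\kappa$.

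*Proof.* The case $L=1$ is immediate. For $g\in\mathcal V_{L+1}$, use (4). Since $\kappa>2/3$, we can choose $K$ with $\sum_{j>K}j^{-3\kappa/2}\le\beta^\kappa/2$. Choose $\beta'>0$ with $2K(\beta'/\mu)^\kappa\le\beta^\kappa/2$.

Stack the trees for $g_1,\dots,g_K$ with parameter $\beta'$. On a leaf, write $g_j=\ell_j+b_j$.

- If $|\nabla\ell_j|\ge\beta'/\mu$, test the cut $(\ell_j+b_j)/|\nabla\ell_j|$. After the test, $\sigma(g_j)$ equals $0$ or $\ell_j+b_j$, and $b_j\in2^{1/\kappa}\beta'\mathcal T_{L+1}^\kappa$.
- Otherwise, $\sigma(\ell_j+b_j)\in2^{1/\kappa}(\beta'/\mu)\mathcal T_{L+1}^\kappa$, and no test is needed.

These nonlinear terms and the tail $j>K$ sum to a member of $\beta\mathcal T_{L+1}^\kappa$. By (3), the whole leaf function lies in a bounded multiple of $\mathcal V_{L+1}$. ∎

**Lemma C.6 (Locating Cuts).** Suppose that $\mathcal V_{N-1}$ has entropy at most $C\varepsilon^{-q}$ on every sheet, where $q>0$. For each power of two $t\le1/32$, the cuts of depth less than $N$ and size $C_0$ split into at most $\exp(Ct^{-q})$ classes. For each class there is a closed cone, of volume at most $Ct$ in $Q$, outside which all members of the class have the same nonzero sign.

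*Proof.* We construct classes in which the functions, after clipping to $[-4t,4t]$, differ by at most $t$ on $\partial Q$. At $t=1/32$ a bounded number of classes suffices, because cuts are uniformly Lipschitz and vanish at $0$.

Given a class at level $t$, choose a member $u_0=\ell+b$ and put $T=\{x\in\partial Q:|u_0(x)|\le4t\}$. On $\partial Q\setminus T$, all members have the sign of $u_0$ and absolute value at least $3t$.

If $T$ meets a facet, then $|\ell|\le4t+\mu\sqrt n\le1/4$ somewhere on it. Since $|\nabla\ell|=1$, the gradient of $\ell$ along that facet has length at least $1/(4\sqrt n)$. In the direction of this gradient, $u_0$ increases at rate at least $1/(8\sqrt n)$. Hence the cone over $T$ has volume at most $Ct$ in $Q$. Moreover, $T$ lies within distance $t/(16C_0)$ of a bounded number of level sets of $u_0$ in facet hyperplanes, and these level sets are sheets.

By (3), all the cuts lie in a fixed multiple of $\mathcal V_{N-1}$. Cover them at radius $t/8$ on these sheets. This splits the class into $\exp(Ct^{-q})$ subclasses whose members differ by at most $t/2$ on $T$. Off $T$, their clippings to $[-2t,2t]$ coincide. These subclasses are the classes at level $t/2$. Summing the geometric series gives the count. ∎

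*Proof of Theorem 3.1(B).* As $a\uparrow1$, the exponents in Proposition C.4 tend to $1/\alpha_3$ and $1/\alpha_4$ from (2). For $N\ge3$, Lemma C.6 therefore applies with any $q>1/\alpha_N$, once $a$ is close enough to $1$. For $N=2$ it applies with any $q>0$, since $\mathcal V_1$ is finite-dimensional.

Write $V=B^Ng$ with $g\in\mathcal V_N$. Apply Lemma C.5 with $\beta$ satisfying
$$2\beta B^N(\|f\|_\infty+\lambda\sqrt n)\le\eta/8.$$
Define the *code* of $V$ to consist of the shape of its tree, the level-$t$ class of each cut, and the linear part at each leaf rounded to a $\beta$-net. The linear parts are bounded, so there are at most $\exp(Ct^{-q})$ codes.

Each code determines a union $X_0$ of exceptional cones with $P(X_0)\le Ct$. For $x\notin X_0$, the code determines the leaf reached by $x$, and $g$ agrees with that leaf's function near $x$. Thus $g$ differs near $x$ from the rounded linear part $\hat\ell$ by a $2\beta$-Lipschitz function that vanishes at $0$. It follows that $D_V(x)$ is within $\eta/8$ of
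$$\hat D(x)=B^N\Big(\min_{u\in\mathcal U}\hat\ell(f(x,u))+\lambda\hat\ell(x)\Big),$$
which depends only on the code.

Put $X_1=\{x\in Q\setminus X_0:\hat D(x)>-3\eta/4\}$. If $V$ passes, then $X_1$ contains no sample. In addition, $\{D_V>-\eta/2\}\subset X_0\cup X_1$.

A fixed set $X_1$ contains no sample with probability at most $e^{-mP(X_1)}$. By a union bound over the codes, with probability at least $1-\delta$ every passing $V$ satisfies
$$P(D_V>-\eta/2)\le Ct+\frac{Ct^{-q}+\log(1/\delta)}m.$$
Take $t\asymp m^{-1/(1+q)}$, with $q$ chosen so that $1/(1+q)\ge\theta_N-\zeta$. ∎
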